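# Enforced Privacy: The Alibi Framework

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SuLQ framework makes privacy automatic by confining the analyst to noisy sums. We give a primitive that makes privacy automatic for arbitrary randomized programs. The analyst submits a program on $n$ rows together with an *alibi*, a second program meant to explain how the same output could have arisen had one row been different. Neither is trusted, and the primitive is $(\epsilon,\delta)$-differentially private whatever is submitted. If the alibi works with constant probability on almost all data from the population, the primitive reproduces the program's output distribution to within a small constant error. It uses $N=n\cdot\mathrm{polylog}(n/\delta)/\epsilon$ independent rows and an expected $O(N)$ calls to the two programs, regardless of the row type or the output space.

For *open* programs, which compute the probability of each successive output bit, an alibi can be generated mechanically. Every efficient open program that is $(1,o(1/n))$-differentially private can therefore be run in this way without a privacy proof, and its $\delta$ can be driven down at polylogarithmic cost. Some such restriction is necessary. Under the decisional linear assumption, no polynomial-time transformation that applies to all private circuits reduces an inverse-polynomial $\delta$ by more than a constant factor beyond what subsampling achieves.

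## 1. INTRODUCTION

An administrator holds a collection of sensitive records. An analyst hands her a randomized program and assures her that it is private. She has no reason to believe him, and she may be unable to understand his code. She would like to give him his result if he is right, and to protect the participants whether he is right or not.

Blum, Dwork, McSherry and Nissim [5] solved this problem for programs that see the data only through a bounded number of noisy sums. They proposed this SuLQ primitive as the basis of a calculus in which privacy is proved once and then inherited by every algorithm. Many private algorithms found since then are not written as noisy sums, and each has needed its own proof. We ask how general such a calculus can be while remaining efficient.

The obvious approaches fail. Deciding whether a program is private is intractable even when it has no loops [11]. Testing it on the real data is unsafe. A program can behave perfectly unless a certain patient is present and has a certain disease, and then a refusal to answer discloses the diagnosis. Running the program on $n$ random rows out of $N$ only reduces the chance of this disclosure to $n/N$.

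Our approach is to make the program account for its output. The administrator runs it on a random selection of rows and withholds the result. She then replaces one selected row and asks for coin tosses that would have produced the same result from the new selection. She checks the answer and continues until every row has been replaced many times over. She releases the result if several such random walks, of suitably random lengths, all succeed.

We prove three things.

**Enforcement (Theorem 1).** This procedure is $(\epsilon,\delta)$-differentially private for every program and every source of explanations. Suppose the rows are independent and, for almost all inputs and coins, each replacement can be explained with constant probability. Then the procedure approximately preserves the output distribution, at the cost of a factor $\mathrm{polylog}(n/\delta)/\epsilon$ in the number of rows.

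**Completeness (Lemma 2 and Theorem 3).** Every $(1,o(1/n))$-differentially private program has such explanations. For open programs the administrator can compute them herself in polynomial time. This class contains the SuLQ algorithms, algorithms that add Gaussian noise to arbitrary adaptive queries, and any sampler that produces text or synthetic records one symbol at a time from computed probabilities.

**A limit (Theorem 5).** Under a standard cryptographic assumption, no efficient method works for all private circuits when the explanations are withheld.

Blanc, Pires and Pitassi [4] ask whether $\delta$ can be amplified *efficiently*, from $1/n^3$ to an arbitrarily small value, at a cost polynomial in $n$ and $\log(1/\delta)$. The answer is yes for open programs, with nearly linear sample size. For a single transformation applying to all circuits the answer is no, under the same cryptographic assumption.

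### 1.1 Additional Related Work

Systems such as PINQ [17] enlarge the stock of trusted primitives, and tools such as LightDP [23] verify privacy proofs. An alibi is a relative of the randomness alignments of [23]. The difference is that it is never verified in advance and may be wrong on most inputs.

Sample-and-aggregate [18] and privacy wrappers [13, 14, 15] treat an untrusted *function* as a black box and add noise to its value. Linder, Raskhodnikova, Smith and Steinke [15] show that, for real-valued functions with a large range, approximating the value on the given database takes $n^{\Theta(\log(1/\delta)/\epsilon)}$ evaluations. Steinke and Steinke [20] trade data for evaluations, and Afzali, Ashtiani and Smith [1] treat vector-valued functions. We also spend extra data. Our programs, however, are randomized, their outputs need have no geometry, and what we preserve is the output distribution.

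The closest work in spirit is that of Bindschaedler, Shokri and Gunter [3]. They generate a synthetic record from one real record, using a model with known probabilities, and release it if enough other records could plausibly have produced it. With a randomized threshold this is differentially private. It corresponds to the case $n=1$, in which the alternative inputs can be listed. We have exponentially many alternatives and can neither count nor sample them.

Bun et al. [7] amplify $\delta$ for statistical tasks with finite output spaces by passing through replicability. Their conversion has roughly quadratic sample overhead and uses correlated sampling, which is inefficient in general. They show that conversion to replicability can be cryptographically hard. This left open whether amplification is possible by another route.

Several of our ingredients are borrowed. Besag and Clifford [2] used reversibility, without mixing, to obtain valid significance tests. Building reversible chains from involutions is standard [22], as is the use of Poisson sampling to exponentiate an unknown probability. Choosing one row from each group follows [21], and retrying with a random stop follows Liu and Talwar [16]. The hardness proof uses signed rows as in [10] and witness-indistinguishable proofs as in [6].

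### 1.2 Paper Outline

Section 2 defines programs and alibis. Section 3 presents the primitive, states the main theorem, and comments on it. Section 4 examines what can and cannot be computed in this way. The main theorem is proved in Section 5.

## 2. DEFINITIONS

Rows come from an arbitrary finite domain $D$. Two databases are *neighbors* if they differ in one row. Distance between distributions means total variation distance.

DEFINITION 1 ([8, 9]). *A mechanism $\mathcal K$ is $(\epsilon,\delta)$-differentially private if, for all neighbors $x,x'$ and all events $E$,*
$$\Pr[\mathcal K(x)\in E]\le e^\epsilon\Pr[\mathcal K(x')\in E]+\delta .$$

A *program* is a function $M(z;r)$ of rows $z\in D^n$ and coins $r\in\{0,1\}^\ell$, with values in a set $Y$. We write $M(z)$ for its output on uniform coins and $p(y|z)=\Pr[M(z)=y]$. We write $z^{j\leftarrow d}$ for $z$ with its $j$th row replaced by $d$.

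An *alibi* is a function $A(z,z',r,u)\in\{0,1\}^\ell$, where $u$ is an auxiliary random string. Given $z,z',r,u$, put $r'=A(z,z',r,u)$. We say that the alibi *passes* if
$$M(z';r')=M(z;r)\qquad\text{and}\qquad A(z',z,r',u)=r. \tag{1}$$
The first condition says that the new coins explain the old output. The second says that the explanation can be undone. Without it, one rare coin sequence could serve as the explanation for many common ones.

A *population* is a product distribution $\mathbf P=P_1\times\cdots\times P_n$ on $D^n$. The usual case is $\mathbf P=P^n$. We write $M(\mathbf P)$ for the distribution of $M(z)$ when $z\sim\mathbf P$.

DEFINITION 2 (DENIABILITY). *Let $\alpha_j(z,r)$ be the probability, over $d\sim P_j$ and $u$, that the alibi passes with $z'=z^{j\leftarrow d}$. The pair $(M,A)$ is $(B,\gamma)$-deniable on $\mathbf P$ if*
$$\Pr_{z\sim\mathbf P,\;r}\Big[\min_j\alpha_j(z,r)<1/B\Big]\le\gamma .$$

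Deniability will be used only to prove accuracy. Privacy will not depend on it, or on any assumption about the data.

## 3. GENERAL ALIBI DATABASES

The administrator chooses $\epsilon\in(0,1]$, $\delta,\beta\in(0,1)$ and $B\ge1$. She sets $L=\lceil\ln(1/\beta\delta)\rceil+2$ and chooses an integer $J$ with $1\le J\le L^2$. Let
$$m=\big\lceil 8Bn\ln(6nL^2/\beta)\big\rceil,\qquad K=\Big\lceil\frac{4JL^2m}{\epsilon n}\Big\rceil,\qquad N=nK. \tag{2}$$

The database $x$ has $N$ rows, arranged in $n$ *groups* of $K$. Row $c$ of group $j$ is $x_{j,c}$. A *selection* $s\in[K]^n$ picks one row from each group, giving $x_s=(x_{1,s_1},\dots,x_{n,s_n})$. A *state* is a pair $\omega=(s,r)$, and $\Omega$ is the set of states. The administrator moves among states as follows.

- A **step** from $(s,r)$ draws $(j,c)\in[n]\times[K]$ and $u$ uniformly. Let $s'$ be $s$ with $s_j$ set to $c$, where $c=s_j$ is allowed. If the alibi passes on $(x_s,x_{s'},r,u)$, the step moves to $(s',r')$ and *marks* group $j$. Otherwise the state is unchanged.
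- A **sweep** consists of $m$ steps. It *succeeds* if these steps mark every group.
- A **round** tries up to $J$ independent sweeps from the same state and moves to the endpoint of the first one that succeeds. If none succeeds, the round fails.
- A **walk of length $k$** consists of $k$ consecutive rounds. It *survives* if none of them fails.

> **Alibi Database Algorithm $\mathcal K$**
> Input: a program $M$ and an alibi $A$.
>
> 1. With probability $\beta$, return a special symbol $\bot$.
> 2. Choose a uniform state $\omega=(s,r)$.
> 3. For each $k=1,\dots,L$, draw a Poisson number with mean 1, and run that many independent walks of length $k$ from $\omega$.
> 4. If all the walks survive, return $M(x_s;r)$. Otherwise go to Step 1.

THEOREM 1. *The algorithm uses $N=O\big(BnJL^2\log(2nL/\beta)/\epsilon\big)$ rows and has the following properties.*

*(a) For every $M$ and $A$, it is $(\epsilon,\delta)$-differentially private.*

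*(b) Suppose $(M,A)$ is $(B,\gamma)$-deniable on $\mathbf P$, and the rows of $x$ are independent, those of group $j$ being drawn from $P_j$. Then the output is within distance $2\beta+4\gamma L^2/J$ of $M(\mathbf P)$. The same bound holds for a fixed database $x$ when $P_j$ is the empirical distribution of group $j$.*

*(c) For every $M$, $A$ and $x$, the expected number of evaluations of $M$ and $A$ is $O(N/\beta)$.*

With $J=L^2$ the error is at most $2\beta+4\gamma$, however small $\delta$ is. When $\gamma$ is very small, $J=1$ saves a factor $L^2$ in the number of rows.

### 3.1 Some Remarks on Theorem 1

#### 3.1.1 What is Trusted?

The administrator tosses coins, evaluates two stateless functions, and compares strings. She computes no sensitivity and adds no noise. A bug, a rounding error or a covert channel in the analyst's code can damage only his own result. The theorem concerns the value returned, so the running time must not be disclosed.

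#### 3.1.2 The Walks Need Not Mix.

The walks explore the states consistent with a given output. This is the posterior distribution of an adversary who knows the entire database, and it may have many modes that no short walk connects. The proof uses only the symmetry of the walk.

#### 3.1.3 Some Overhead is Necessary.

The program that outputs $z$, with the alibi that returns $r$, is $(1,0)$-deniable whenever each $P_j$ is a point mass. Any mechanism satisfying (b) with $\beta\le1/4$ must therefore name $d$ with probability at least $1/2$ when group 1 consists of $K$ copies of $d$ and the other groups are constant. On any fixed database, some $d$ is named with probability at most $1/|D|$. Applying Definition 1 $K$ times gives $1/2\le e^{K\epsilon}(1/|D|+\delta/\epsilon)$. For large domains, then, $K\ge\ln(\epsilon/4\delta)/\epsilon$. We do not know whether our remaining logarithmic factors are needed.

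#### 3.1.4 One Program at a Time.

A program may be as adaptive as it likes internally, but nothing is released until it has finished. Separate invocations compose in the usual way. We leave open whether intermediate answers can be released to a live analyst with the same overhead.

## 4. COMPUTATION WITH ALIBIS

We first show that private programs have alibis, and that for a large class of programs these are easy to compute. We then show that the administrator cannot do without them.

### 4.1 Every Private Program Has an Alibi

Much less than differential privacy is needed. The definition in [5] protects against every set of independent beliefs. It is enough for us that the program protect against the one set of beliefs that happens to be true.

DEFINITION 3 (STABILITY). *For $B\ge1$, a program $M$ is $(B,\eta)$-stable on $\mathbf P$ if, for every $j$ and every $E\subseteq D^n\times Y$,*
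$$\Pr[(z,M(z))\in E]\le B\Pr[(z,M(z^{j\leftarrow d}))\in E]+\eta,$$
*where $z\sim\mathbf P$ and $d\sim P_j$ are independent.*

By averaging over $z$ and $d$, an $(\epsilon_0,\delta_0)$-differentially private program is $(e^{\epsilon_0},\delta_0)$-stable on every population.

Call $\{r:M(z;r)=y\}$ the *fiber* of $(z,y)$, and rank its elements lexicographically starting from 0.

> **Canonical Alibi** $A(z,z',r,u)$, for $u\in\{0,\dots,2^\ell-1\}$:
>
> 1. Let $y=M(z;r)$, and let $k$ be the rank of $r$ in its fiber.
> 2. Let $F$ and $F'$ be the sizes of the fibers of $(z,y)$ and $(z',y)$. Put $k'=(u-k)\bmod\max(F,F')$.
> 3. If $k'<F'$, return the element of rank $k'$ in the fiber of $(z',y)$. Otherwise return $r$.

LEMMA 2. *If $M$ is $(B,\eta)$-stable on $\mathbf P$, then $M$ with its canonical alibi is $(8B,4n\eta)$-deniable on $\mathbf P$.*

PROOF. If $k'<F'$, the new coins produce $y$. The reverse call then uses the same modulus, recovers $k$, and returns $r$, so the alibi passes. Since the modulus is at most $2^\ell$, each residue has probability at least $1/(2\max(F,F'))$. The alibi therefore passes with probability at least
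$$\tfrac12\min\{1,\;p(y|z')/p(y|z)\}. \tag{3}$$

Fix $j$, and let $z_{-j}$ denote the other rows. Define
$$\lambda(d)=\frac{p(y|z^{j\leftarrow d})}{\mathbb E_{d'\sim P_j}\,p(y|z^{j\leftarrow d'})}.$$
Given $z_{-j}$ and $y=M(z)$, the row $z_j$ equals $d$ with probability $\lambda(d)P_j(d)$.

Let $E$ be the set of pairs $(z,y)$ with $\lambda(z_j)>2B$. On $E$, the distribution on the right side of Definition 3 is pointwise at most $1/(2B)$ times the one on the left. Hence $\Pr[E]\le\Pr[E]/2+\eta$, and so $\Pr[E]\le2\eta$.

Put $\theta=\Pr[E\mid z_{-j},y]$, and call $(z,y)$ *exceptional* if it lies in $E$ or if $\theta>1/2$. Given $(z_{-j},y)$, this has probability at most $2\theta$. Its overall probability is thus at most $4\eta$. For a pair that is not exceptional, (3) gives
$$\alpha_j(z,r)\ \ge\ \tfrac12\,\mathbb E_d\min\Big\{1,\frac{\lambda(d)}{2B}\Big\}\ \ge\ \frac{\mathbb E_d\big[\lambda(d)\mathbf 1\{\lambda(d)\le2B\}\big]}{4B}\ =\ \frac{1-\theta}{4B}\ \ge\ \frac1{8B}.$$
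A union bound over $j$ completes the proof. □

### 4.2 Open Programs

An *open program* produces output bits $y_1,\dots,y_T$ in order. At time $t$ it computes an integer $g_t(z,y_1,\dots,y_{t-1})\in[0,2^b]$. It then reads the next $b$ coins as an integer $r_t\in[0,2^b)$ and sets $y_t=1$ exactly when $r_t<g_t$.

The $g_t$ are arbitrary circuits, and they may depend on all $n$ rows in any manner. Up to rounding, every mechanism with finite output can be written in this form. It can be written so efficiently when the conditional probability of its next output bit is efficiently computable. Any further processing of the output can be left to the analyst.

THEOREM 3. *Fix $\epsilon,\delta,\beta,B$ and $L$ as in Section 3. There is a mechanism that takes an open program $M$ on $n$ rows, uses*
$$N=O\big(BnL^4\log(2nL/\beta)/\epsilon\big)$$
*rows, and runs in expected time polynomial in $N$, $1/\beta$ and the size of $M$. It is $(\epsilon,\delta)$-differentially private for every $M$. For every $P$ such that $M$ is $(B,\eta)$-stable on $P^n$, its output on $x\sim P^N$ is within distance $2\beta+16n\eta$ of $M(P^n)$.*

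PROOF. The fiber of $(z,y)$ is a product of $T$ intervals. The $t$th interval is $[0,g_t)$ if $y_t=1$ and $[g_t,2^b)$ otherwise, with $g_t$ evaluated on $z$ and the prefix of $y$. The size of the fiber is the product of their lengths, and a rank is a mixed-radix numeral. The canonical alibi is therefore computable in polynomial time. Apply Lemma 2, and then Theorem 1 with $8B$ in place of $B$ and $J=L^2$. □

In particular, take $B=e$ and let $M$ be an efficient open program that is $(1,\beta/16n)$-differentially private. For any $\delta$ we obtain an efficient $(\epsilon,\delta)$-differentially private algorithm whose output, for every $P$, is within $3\beta$ of $M(P^n)$. This is the efficient amplification asked for in [4], for open programs.

### 4.3 SuLQ Without Sums

As an illustration, consider an algorithm that makes $T$ adaptive queries, each an efficiently computable function $f_t:D^n\to\mathbb R$. The answer is $f_t(z)+\xi_t$, rounded to a finite grid, where $\xi_t$ is normal with mean zero and variance $R$. The output is the sequence of answers.

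COROLLARY 4. *Let $\eta\le1/e$. Suppose that for each $j$, with probability at least $1-\eta$ over $z\sim P^n$, $d\sim P$ and the execution on $z$,*
$$\sum_t\big(f_t(z)-f_t(z^{j\leftarrow d})\big)^2\le\Delta^2 .$$
*If $R\ge2\Delta^2\ln(1/\eta)$, then the mechanism of Theorem 3, with $B=4$, reproduces the algorithm's output distribution to within $2\beta+O(n\eta)$.*

PROOF. Put $\Delta_t=f_t(z)-f_t(z^{j\leftarrow d})$, $X=\sum_t\Delta_t\xi_t/R$ and $V=\sum_t\Delta_t^2/R$. The log-likelihood ratio of the unrounded answers, under $z$ against $z^{j\leftarrow d}$, is $X+V/2$.

Each $\Delta_t$ is determined before $\xi_t$ is drawn, so $\mathbb E\exp(\kappa X-\kappa^2V/2)=1$ for all $\kappa$. Markov's inequality with $\kappa=R/\Delta^2$ gives
$$\Pr[X>1,\ V\le\Delta^2/R]\le e^{-R/2\Delta^2}\le\eta .$$
The likelihood ratio is thus at most $e^{5/4}<4$ except with probability $2\eta$, and the algorithm is $(4,2\eta)$-stable.

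Now generate the bits of each rounded answer one at a time from the normal distribution function. With polynomially many bits of precision, this gives an open program within distance $\eta$ of the algorithm on every input. That program is $(4,7\eta)$-stable. □

For sums of $[0,1]$-valued functions we may take $\Delta^2=T$, and the variance has the same form as in [5]. For other queries the analyst may simply guess $\Delta$. A wrong guess can spoil his answer but cannot affect privacy.

### 4.4 Programs Without Alibis

The canonical alibi of any circuit can be computed with a $\#\mathrm P$ oracle, so a negative result needs a complexity assumption. We use a *dual-mode proof system* for NP. This is a non-interactive proof system, with an efficient prover and a public efficient verifier, whose public key can be generated in either of two ways:

- The two kinds of key are computationally indistinguishable, and honest proofs are accepted under both.
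- Under a *hiding* key, proofs of a statement made from different witnesses have the same distribution.
- Under a *binding* key, an efficient extractor holding a trapdoor recovers a witness from every accepted proof.

Groth, Ostrovsky and Sahai [12] construct such a system from the decisional linear assumption. We also use signatures that are unforgeable under chosen-message attack. These exist whenever one-way functions do [19].

THEOREM 5. *Make the decisional linear assumption. Fix $\epsilon>0$ and an integer $C\ge2$, and put $\delta_0=n^{-C}$. Let $\mathcal T(M,x)$ be an expected polynomial-time algorithm that takes a circuit $M$ on $n$ rows and a database of $N$ rows, where $N$ is polynomial in the size of $M$. Then for all large $n$ there is a $(1,\delta_0)$-differentially private circuit $M$ for which one of the following fails:*

*(i) $\mathcal T(M,\cdot)$ is $(\epsilon,\ \delta_0n/(40N))$-differentially private.*

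*(ii) For every $P$ and every set $G$ that $M(P^n)$ hits with probability at least $0.99$, $\mathcal T(M,P^N)$ hits $G$ with probability at least $1/2$.*

Running $M$ on $n$ random rows out of $N$ achieves $\delta=\delta_0n/N$. So for general circuits, subsampling is optimal up to a constant factor. The theorem concerns a transformation that is given the code of $M$. It does not exclude algorithms designed separately for each task.

PROOF. Use $n$ as the security parameter. Generate a signature key pair, and call a row *valid* if it consists of an $n$-bit message and a correct signature. Let $P$ be the distribution of a uniformly random message with its signature. Generate $H=5n^{C-1}$ independent proof keys, at most one of them binding.

The circuit $M$ contains the verification key and the proof keys. It counts the valid rows, and we call the count $k$. If $k\ge1$, then with probability
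$$\rho_k=2^k/(2^k+2^{\lfloor n/2\rfloor})$$
it picks a uniform valid row and a uniform $t\in[H]$. It outputs $t$ together with a proof, under key $t$, that a valid row exists, using the chosen row as witness. In all other cases it outputs a failure symbol. Implementing these choices with fair coins changes the distribution by at most $2^{-n}$.

*The circuit is private.* Consider neighbors with counts $k$ and $k'$. If either count is below $n/4$, both executions fail with probability $1-2^{-\Omega(n)}$. Otherwise, the ratios $\rho_k/\rho_{k'}$ and $(1-\rho_k)/(1-\rho_{k'})$ are at most 2. The chosen witnesses can be coupled to agree except with probability $4/n$, and the witness matters only when key $t$ is binding. So $M$ is $(\ln2,\ 4/(nH)+2^{-\Omega(n)})$-differentially private. For large $n$ the second parameter is at most $\delta_0$.

*The transformed algorithm is not.* Suppose that (i) and (ii) hold for all these circuits. Let $G$ be the set of pairs $(t,\pi)$ such that $\pi$ is accepted under key $t$. Then $M(P^n)$ hits $G$ with probability $1-2^{-\Omega(n)}$.

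First let all the keys be hiding, and choose $t^*\in[H]$ uniformly and independently. By (ii) and Markov's inequality, $\mathcal T$ outputs an element of $G$ within four times its expected time bound with probability at least $1/4$. It does so with $t=t^*$ with probability at least $1/(4H)$.

This experiment, including the signing of the rows, takes polynomial time. The last probability therefore changes negligibly when key $t^*$ is made binding. In that case the extractor recovers a valid row from the proof. By unforgeability, except with negligible probability its message is one of the messages $\mu_1,\dots,\mu_N$ in the database. Hence
$$\sum_{i=1}^N\Pr[\text{the extracted message is }\mu_i]\ \ge\ \frac1{4H}-\mathrm{negl}(n).$$

If row $i$ is replaced by a fixed string, the output is independent of $\mu_i$, and the extracted message equals $\mu_i$ with probability at most $2^{-n}$. Apply (i) for each fixed choice of keys and database, and average. The sum above is then at most
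$$Ne^\epsilon2^{-n}+\frac{\delta_0n}{40}=\mathrm{negl}(n)+\frac1{8H},$$
a contradiction. □

The proof invokes (ii) only when all the keys are hiding, and then $M$ is $(1,2^{-\Omega(n)})$-differentially private. So an efficient mechanism that has negligible $\delta$ for all circuits, and asks for no alibi, must fail to reproduce even some programs whose own $\delta$ is exponentially small.

## 5. PROOF OF THE MAIN THEOREM

We call one execution of Steps 2–4 an *attempt*. A row can influence an attempt by belonging to the initial selection or by being drawn during a walk. We use symmetry to control the first kind of influence and the Poisson sampling to control the second.

Put $q=m/N$. From (2) and $L\ge3$,
$$JL^2q\le\epsilon/4,\qquad eJq\le0.08\,\epsilon,\qquad K\ge36,\qquad K-1\ge m/n. \tag{4}$$

### 5.1 The Symmetry of a Sweep

Fix $M$, $A$ and $x$. Let $S(\omega,\omega')$ be the probability that a sweep from $\omega$ succeeds and ends at $\omega'$. For a row position $i=(j,c)$, let $\Omega_i=\{(s,r):s_j=c\}$ be the set of states that use this row.

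LEMMA 6. *A step preserves the uniform distribution on $\Omega$. The matrix $S$ is symmetric, and $S(\omega,\omega')>0$ only if $M$ has the same output at both states. For every $\omega$ and $i$,*
$$\sum_{\omega'\in\Omega_i}S(\omega,\omega')\le q. \tag{5}$$

PROOF. For $j\in[n]$, let $G_j(\omega,\omega')$ be the probability that a step from $\omega=(s,r)$ marks group $j$ and moves to $\omega'=(s',r')$. This is zero unless $s$ and $s'$ agree outside $j$ and $M(x_s;r)=M(x_{s'};r')$. In that case it equals
$$\frac1N\Pr_u\big[A(x_s,x_{s'},r,u)=r'\ \text{ and }\ A(x_{s'},x_s,r',u)=r\big],$$
which is symmetric in the two states.

Let $G_0$ be the diagonal matrix of probabilities that the alibi does not pass. The transition matrix of a step is $G_0+\dots+G_n$. It is symmetric and stochastic, so it preserves the uniform distribution.

The matrix $S$ is the sum of the products $G_{j_1}\cdots G_{j_m}$ over all words $j_1\dots j_m\in\{0,\dots,n\}^m$ that contain each of $1,\dots,n$. This set of words is closed under reversal, so $S$ is symmetric. Every factor preserves the output of $M$.

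Finally, a successful sweep marks group $j$ at least once, and it ends on the row drawn at the last such step. To end in $\Omega_{(j,c)}$ it must therefore draw the pair $(j,c)$. This has probability at most $m/N$. □

Note that (5) holds even when the sweep starts in $\Omega_i$.

### 5.2 Jensen's Inequality and the Acceptance Probability

Let $\sigma=S\mathbf 1$ be the probability that a sweep succeeds, and put
$$\tau(\omega)=\sum_{t=0}^{J-1}(1-\sigma(\omega))^t\in[1,J].$$
A round moves from $\omega$ to $\omega'$ with probability $W(\omega,\omega')=\tau(\omega)S(\omega,\omega')$. A walk of length $k$ survives with probability $h_k=W^k\mathbf 1$.

If the number of such walks is Poisson with mean 1, they all survive with probability $\exp(-(1-h_k))$. An attempt from $\omega$ is therefore accepted with probability
$$a(\omega)=e^{-v(\omega)},\qquad v=L-\sum_{k=1}^Lh_k .$$

The next lemma says that a state has a noticeable chance of acceptance only if the states one sweep away do too.

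LEMMA 7. *At every state, $a\le eJ\,Sa+e^{1-L}$.*

PROOF. Run one round from $\omega$. Let $V=v(\omega')$ if it ends at $\omega'$, and let $V=L$ if it fails. Since $Wh_k=h_{k+1}$,
$$\mathbb EV=L-\sum_{k=2}^{L+1}h_k(\omega)=v(\omega)+h_1(\omega)-h_{L+1}(\omega)\le v(\omega)+1 .$$
By Jensen's inequality,
$$a(\omega)/e\ \le\ \mathbb E\,e^{-V}\ \le\ (Wa)(\omega)+e^{-L}\ \le\ J\,(Sa)(\omega)+e^{-L}. \qquad\square$$

### 5.3 Privacy

Let $x$ and $x'$ differ only at position $i$, and let $E\subseteq Y$. Let $f(\omega)$ be the indicator that $M(x_s;r)\in E$. An attempt is accepted with an output in $E$ with probability
$$\psi(E)=\mathbb E[fa],$$
where the expectation is over a uniform state. Primes will denote the same quantities for $x'$.

*States that use row $i$.* By Lemma 6, we may exchange the arguments of $S$ and replace $f(\omega)$ by $f(\omega')$ wherever $S$ is nonzero. Thus
$$\sum_{\omega\in\Omega_i}f(\omega)\sum_{\omega'}S(\omega,\omega')a(\omega')=\sum_{\omega'}f(\omega')a(\omega')\sum_{\omega\in\Omega_i}S(\omega',\omega)\ \le\ q\sum_{\omega'}f(\omega')a(\omega').$$
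The set $\Omega_i$ is a $1/K$ fraction of $\Omega$, so Lemma 7 gives
$$\mathbb E[fa\,\mathbf 1_{\Omega_i}]\ \le\ eJq\,\psi(E)+e^{1-L}/K. \tag{6}$$
Up to the additive term, these states supply only a small fraction of the probability of *any* event.

*States that do not use row $i$.* For $\omega\notin\Omega_i$ we have $f(\omega)=f'(\omega)$. Run walks of length $k$ from $\omega$ on both databases with the same random choices. They are identical until position $i$ is drawn, and they make at most $kJm$ draws. So $|h_k(\omega)-h_k'(\omega)|\le kJq$. Summing over $k$ and using (4) gives $|v(\omega)-v'(\omega)|\le\epsilon/4$. Therefore
$$\mathbb E[fa\,\mathbf 1_{\Omega\setminus\Omega_i}]\ \le\ e^{\epsilon/4}\psi'(E). \tag{7}$$

Add (6) and (7). By (4) we have $1-eJq\ge e^{-\epsilon/4}$, and hence
$$\psi(E)\le e^{\epsilon/2}\psi'(E)+\delta_1,\qquad\delta_1=e^{\epsilon/4}e^{1-L}/K\le\beta\delta/3. \tag{8}$$

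*Repeated attempts.* For $E\subseteq Y\cup\{\bot\}$, put
$$\nu(E)=\beta\,\mathbf 1\{\bot\in E\}+(1-\beta)\,\psi(E\cap Y).$$
This is the probability that one pass through the algorithm halts with an output in $E$. Let $Z\ge\beta$ be the total mass of $\nu$. The passes are independent, so $\Pr[\mathcal K(x)\in E]=\nu(E)/Z$.

Inequality (8) also holds for $\nu$, and it holds with $x$ and $x'$ exchanged. In particular $Z'/Z\le e^{\epsilon/2}+\delta_1/\beta$. Hence
$$\frac{\nu(E)}Z\ \le\ e^{\epsilon/2}\,\frac{\nu'(E)}{Z'}\cdot\frac{Z'}Z+\frac{\delta_1}\beta\ \le\ e^\epsilon\,\frac{\nu'(E)}{Z'}+(1+e^{\epsilon/2})\frac{\delta_1}\beta\ \le\ e^\epsilon\,\frac{\nu'(E)}{Z'}+\delta .$$
This proves part (a).

### 5.4 Accuracy and Running Time

Expectations are now over the database as well as an independent uniform state. In both cases of part (b), $x_s$ has distribution $\mathbf P$. The candidate output of the first attempt therefore has exactly the distribution $M(\mathbf P)$. It is returned unless the algorithm stops at once in Step 1 or the attempt is rejected. The distance we must bound is thus at most
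$$\beta+\mathbb E[1-a]. \tag{9}$$

*Most states can move in every group.* Call a state *weak* if, for some $j$, a step that draws group $j$ passes with probability less than $1/(4B)$. When $P_j$ is the empirical distribution of group $j$, that probability is exactly $\alpha_j(x_s,r)$. A uniform state is then weak with probability at most $\gamma$.

When the database is random, condition on $s$, $x_s$ and $r$, and suppose $\alpha_j(x_s,r)\ge1/B$. The other $K-1$ rows of group $j$ are independent draws from $P_j$. Their passing probabilities over $u$ are independent variables in $[0,1]$ with mean at least $1/B$. By the Chernoff bound, their sum is at least $(K-1)/(2B)\ge K/(4B)$ except with probability
$$e^{-(K-1)/(8B)}\le e^{-m/(8Bn)}\le\frac{\beta}{6nL^2}.$$
In both cases, then, a uniform state is weak with probability at most $\gamma'=\gamma+\beta/(6L^2)$.

*Most sweeps succeed.* Start a sweep at a uniform state. By Lemma 6, given the database, each of its steps begins at a uniform state. By Markov's inequality, more than half of the steps begin at weak states with probability at most $2\gamma'$.

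From a state that is not weak, a step marks group $j$ with probability at least $1/(4Bn)$, whatever has happened before. The probability that there are at least $m/2$ such steps and none of them marks $j$ is at most
$$\Big(1-\frac1{4Bn}\Big)^{m/2}\le\frac\beta{6nL^2}.$$
After a union bound over $j$, the probability that the sweep fails satisfies
$$\varphi:=\mathbb E[1-\sigma]\ \le\ 2\gamma+\frac\beta{2L^2}. \tag{10}$$

*Most walks survive.* Give each state the weight $w=1/\tau\le1$. Since $\sigma\tau=1-(1-\sigma)^J\le1$, we have $w\ge\sigma$, and so $\mathbb E[1-w]\le\varphi$. By the symmetry of $S$,
$$\sum_\omega w(\omega)W(\omega,\omega')=\sum_\omega S(\omega,\omega')=\sigma(\omega')\le w(\omega').$$
If walks are started with mass $w$, the mass surviving any number of rounds is therefore pointwise at most $w$. Because $\tau\ge J(1-\sigma)^{J-1}$, the mass lost in each round is at most
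$$\mathbb E\big[w\,(1-\sigma)^J\big]\le\mathbb E[1-\sigma]/J=\varphi/J .$$
It follows that $\mathbb E[w(1-h_k)]\le k\varphi/J$. Summing over $k$ gives $\mathbb E[wv]\le\varphi L^2/J$.

Finally, $1-a\le\min(1,v)\le(1-w)+wv$. Using $J\le L^2$ and (10),
$$\mathbb E[1-a]\ \le\ \varphi\Big(1+\frac{L^2}J\Big)\ \le\ \frac{2\varphi L^2}J\ \le\ \frac{4\gamma L^2}J+\beta .$$
Together with (9), this proves part (b).

For part (c), an attempt takes at most $\sum_{k\le L}kJm\le\epsilon N/4$ steps in expectation. It evaluates $M$ once at the start, and each step evaluates $M$ once and $A$ twice. The algorithm makes a $t$th attempt with probability at most $(1-\beta)^t$, and that attempt uses fresh randomness. The expected number of evaluations is therefore $O(N/\beta)$. □
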